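\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\M}{{(\textnormal{M})}}
\newcommand{\E}{{(\textnormal{E})}}
\newcommand{\RF}{R_{\textnormal{Fb},1}}
\newcommand{\CFb}{\mathcal{C}_{\textnormal{Fb}}}
\newcommand{\CNo}{\mathcal{C}_{\textnormal{NoFB}}}
\newcommand{\CEnh}{\mathcal{C}_{\textnormal{Enh}}^{(1)}}
\newcommand{\RMar}{\mathcal{R}_{\textnormal{Marton}}}
\newcommand{\Rhb}{\mathcal{R}_{\textnormal{relay,hb}}^{(1)}}
\newcommand{\Csw}{C_{\textnormal{swap}}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}
\title{Swapping Symbols: A Short Proof of the Wu--Wigger Theorem on the
Usefulness of Rate-Limited Feedback for Broadcast Channels}
\author{Claude}
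\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Wigger showed that, on a two-receiver discrete memoryless broadcast
channel, any positive feedback rate from Receiver~1 allows one to move a short
way from a rate pair in Marton's region towards any rate pair of the enhanced
channel, in which Receiver~2 sees both outputs. The hypotheses are that
Receiver~2 has strictly more information about the cloud center than
Receiver~1, and that Marton's bound on the rate of Receiver~2 is slack. This
theorem is the source of their feedback gains for strictly essentially
less-noisy channels.

We give a short proof under the same hypotheses. Receiver~1 feeds back a few
raw outputs, and these decide which pairs of subsequent inputs are sent in
reverse order. This rule turns a frame of channel uses into a broadcast channel
\emph{without} feedback, to which Marton's inner bound applies as it stands.
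The only other tools are the point-to-point coding theorem and Fano's
inequality.
\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, Marton's inner bound, permutations, rate-limited feedback
\end{IEEEkeywords}

\section{Introduction}

Feedback leaves the capacity region of a physically degraded discrete
memoryless broadcast channel (DMBC) unchanged \cite{elgamal}. That it can help
on other channels was shown by Dueck \cite{dueck}, by Ozarow and Leung
\cite{ozarow} for Gaussian channels, and by Kramer \cite{kramer} for certain
binary symmetric channels. General inner bounds are due to Kramer
\cite{kramer}, to Shayevitz and Wigger \cite{sw}, and to Venkataramanan and
Pradhan \cite{vp}.

Wu and Wigger \cite{ww13,ww} established a gain for whole classes of DMBCs, and
for every positive feedback rate. The general result behind these gains is
\cite[Theorem~5]{ww}, restated as Theorem~\ref{thm:main} below. They derive it
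from a block-Markov scheme that combines Marton coding, Wyner--Ziv compression,
and sliding-window and backward decoding. Their key idea is that a description
of Receiver~1's outputs can be carried to Receiver~2 at no cost to Receiver~1,
who knows it already.

In this paper we carry that description in the \emph{order} of the channel
inputs. Receiver~1 knows the order, restores it, and loses nothing. Receiver~2
sees shuffled outputs, but given the cloud center it can infer the order, and
with it the outputs that were fed back. The resulting proof has the following
features:
\begin{itemize}
\item It covers the whole of \cite[Theorem~5]{ww}, with general Marton
auxiliaries and the exact rate pairs stated there.
\item It constructs no broadcast code. The gain is obtained by evaluating
Marton's nofeedback bound once. There is no block-Markov coding, compression,
typicality analysis, or Fourier--Motzkin elimination.
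\item It quotes no coding theorem for channels with feedback or with receiver
side information.
\end{itemize}
We do not rederive the general inner bounds in \cite[Theorems~1--4]{ww}; our
argument bypasses them.

Sections~\ref{sec:model}--\ref{sec:def} fix the model, the known bounds, and
the definitions. Section~\ref{sec:swap} introduces the swap channel.
Section~\ref{sec:useful} states the theorem and derives its consequences, and
Section~\ref{sec:scheme} contains the scheme with its complete analysis.
Section~\ref{sec:related} compares the proof with earlier work.

\subsection{Notation}
All random variables have finite alphabets and logarithms are binary. We write
$X^n=(X_1,\ldots,X_n)$ and $Y_i^n=(Y_{i,1},\ldots,Y_{i,n})$. Inequalities
between vectors hold componentwise. Interiors and boundaries are taken in
$\mathbb{R}^2$. Rate pairs $\bR=(R_1,R_2)$ are nonnegative, and
\[
\rho(\bR):=(R_1,\;R_2,\;R_1+R_2,\;R_1+R_2).
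\]

\section{Channel Model}\label{sec:model}

We use the model of \cite{ww}. A DMBC has input alphabet $\mathcal X$, output
alphabets $\mathcal Y_1,\mathcal Y_2$, and law $P_{Y_1Y_2|X}$. In $N$ channel
uses the transmitter sends independent uniform messages
$M_i\in\{1,\ldots,\lfloor 2^{NR_i}\rfloor\}$, $i\in\{1,2\}$, and Receiver~$i$
estimates $M_i$ from $Y_i^N$. After use $t$, Receiver~$i$ may return
noiselessly a function of $Y_i^t$ with values in a set $\mathcal F_{i,t}$,
where
\begin{equation}\label{eq:fb}
\sum_{t=1}^N\log|\mathcal F_{i,t}|\le NR_{\textnormal{Fb},i}.
\end{equation}
Each input is a function of the messages and of the feedback received so far.
The capacity region $\CFb$ is the closure of the set of rate pairs for which
the error probability can be made to vanish as $N\to\infty$. When both feedback
rates are zero we call it $\CNo$. We never use feedback from Receiver~2, so
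$R_{\textnormal{Fb},2}\ge0$ is arbitrary throughout.

\section{Previous Inner and Outer Bounds}\label{sec:prev}

Auxiliary random variables are always conditionally independent of the channel
outputs given the input. The proof of Theorem~\ref{thm:main} relies on the
first two results below. The third enters its statement, and the fourth is
needed only for Corollary~\ref{cor:seln}.

\subsection{Point-to-point coding theorem}
At every rate below the capacity of a discrete memoryless channel there are
codes whose \emph{maximal} error probability tends to zero as the blocklength
grows \cite[Chapter~3]{egk}.

\subsection{Marton's inner bound}
For $\bU=(U_0,U_1,U_2)$, let $\mu(\bU;Y_1;Y_2)$ be the vector with components
\begin{subequations}\label{eq:mu}
\begin{align}
\mu_1&=I(U_0,U_1;Y_1),\\
\mu_2&=I(U_0,U_2;Y_2),\\
\mu_3&=I(U_0,U_1;Y_1)+I(U_2;Y_2|U_0)-I(U_1;U_2|U_0),\\
\mu_4&=I(U_0,U_2;Y_2)+I(U_1;Y_1|U_0)-I(U_1;U_2|U_0).
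\end{align}
\end{subequations}
The region $\RMar$ consists of the pairs $\bR$ with
$\rho(\bR)\le\mu(\bU;Y_1;Y_2)$ for some probability mass function (pmf)
$P_{\bU X}$. For every DMBC, $\RMar\subseteq\CNo$
\cite[Theorem~2]{marton}; see also \cite[Chapter~8]{egk}.

Notice that $\mu$ is additive over independent tuples $(\bU,Y_1,Y_2)$, and that
by the chain rule
\begin{equation}\label{eq:gap}
\mu_4-\mu_3=I(U_0;Y_2)-I(U_0;Y_1).
\end{equation}

\subsection{The enhanced channel}
Let $\CEnh$ consist of the pairs $\bR$ such that, for some pmf $P_{UX}$,
\begin{equation}\label{eq:enh}
R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_1,Y_2|U).
\end{equation}
This is the capacity region of the degraded DMBC in which Receiver~2 observes
$(Y_1,Y_2)$ \cite[Chapter~5]{egk}. In particular, it is convex and contains
$\CNo$.

\subsection{Nair--El Gamal outer bound}
Every $\bR\in\CNo$ satisfies $\rho(\bR)\le\nu(P_{UVX})$ for some pmf $P_{UVX}$
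\cite{neg}, where
\[
\nu(P_{UVX}):=\big(I(U;Y_1),\;I(V;Y_2),\;I(U;Y_1)+I(X;Y_2|U),\;
I(V;Y_2)+I(X;Y_1|V)\big).
\]

\section{Definitions}\label{sec:def}

We first give a name to the hypothesis of \cite[Theorem~5]{ww}.

\begin{Definition}\label{def:adm}
A rate pair $\bR$ is \emph{admissible} if, for some pmf $P_{\bU X}$,
\[
\rho(\bR)\le\mu(\bU;Y_1;Y_2),\qquad R_2<I(U_0,U_2;Y_2),\qquad
I(U_0;Y_1)<I(U_0;Y_2).
\]
\end{Definition}

By \eqref{eq:gap}, the second and the fourth of Marton's constraints are then
both slack.

\begin{Definition}[From \cite{nair,ww}]\label{def:seln}
A set $\mathcal P$ of input pmfs is a \emph{sufficient class} if for each
$P_{UVX}$ there is a $P'_{UVX}$ with $P'_X\in\mathcal P$ and
$\nu(P_{UVX})\le\nu(P'_{UVX})$. Output $Y_2$ is \emph{strictly essentially
less-noisy} than $Y_1$ if, for some sufficient class $\mathcal P$, every
$P_{UX}$ with $P_X\in\mathcal P$ satisfies $I(U;Y_1)\le I(U;Y_2)$, with strict
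inequality when $I(U;Y_1)>0$.
\end{Definition}

\section{Motivation: The Swap Channel}\label{sec:swap}

Suppose that two symbols are sent either in their given order or in reverse
order. An observer who knows the two cloud-center symbols and sees the two
outputs learns something about which order was used.

Formally, let $(U,Y)$ and $(U',Y')$ be independent, each with pmf $P_{UY}$. The
\emph{swap channel} of $P_{UY}$ is the discrete memoryless channel with input
alphabet $\{0,1\}$ whose output is $(U,U',Y,Y')$ on input $0$ and
$(U,U',Y',Y)$ on input $1$.

\begin{Lemma}\label{lem:swap}
If $I(U;Y)>0$, then the swap channel has positive capacity.
\end{Lemma}
\begin{IEEEproof}
If the capacity is zero, the two inputs give the same output law, so
$P_{UY}(u,y)P_{UY}(u',y')=P_{UY}(u,y')P_{UY}(u',y)$ for all $u,u',y,y'$.
Summing over $u'$ and $y'$ gives $P_{UY}(u,y)=P_U(u)P_Y(y)$.
\end{IEEEproof}

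\begin{Example}
Let $U$ be a uniform bit, let $Y$ be its output through a binary symmetric
channel with cross-over probability $q$, and put $a=q^2+(1-q)^2$. The output of
the swap channel acts as an erasure unless $U\ne U'$ and $Y\ne Y'$. This event
has probability $a/2$, and on it the channel is binary symmetric with
cross-over probability $q^2/a$.
\end{Example}

\section{Usefulness of Feedback}\label{sec:useful}

All statements in this section remain true with the roles of the receivers
reversed.

\begin{Theorem}[{Wu and Wigger \cite[Theorem~5]{ww}}]\label{thm:main}
Consider a DMBC with $\RF>0$. Let $\bR^\M$ be admissible and let
$\bR^\E\in\CEnh$. Then, for all sufficiently small $\gamma\in(0,1)$, the pair
\[
\bR_\gamma:=(1-\gamma)\bR^\M+\gamma\bR^\E
\]
lies in $\CFb$. It also lies in the single-letter region $\Rhb$ of \cite{ww}.
\end{Theorem}
\begin{IEEEproof}
Section~\ref{sec:scheme} proves $\bR_\gamma\in\CFb$. The last assertion is a
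substitution that plays no part in that proof; it is checked in the Appendix,
where $\Rhb$ is recalled.
\end{IEEEproof}

For completeness we derive the consequences drawn in
\cite[Corollaries~3 and~4]{ww}.

\begin{Corollary}\label{cor:int}
Let $\RF>0$. An admissible pair $\bR$ in the interior of $\CEnh$ lies in the
interior of $\CFb$. If such a pair is on the boundary of $\RMar$, then
$\RMar\subsetneq\CFb$. If in addition $\RMar=\CNo$, then
$\CNo\subsetneq\CFb$.
\end{Corollary}
\begin{IEEEproof}
Both coordinates of $\bR$ are positive, and some $\bR^\E\in\CEnh$ exceeds $\bR$
in both. Theorem~\ref{thm:main} gives a point of $\CFb$ that exceeds $\bR$ in
both coordinates, so $\bR$ is interior to $\CFb$. The other claims follow
because $\RMar\subseteq\CFb$.
\end{IEEEproof}

\begin{Corollary}\label{cor:seln}
Let $Y_2$ be strictly essentially less-noisy than $Y_1$, and let $\RF>0$.
\begin{enumerate}
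\item Every point of $\CNo$ in the interior of $\CEnh$ lies in the interior of
$\CFb$.
\item If the channel to Receiver~1 has capacity $C_1>0$ and $\CNo\ne\CEnh$,
then $\CNo\subsetneq\CFb$.
\end{enumerate}
\end{Corollary}
\begin{IEEEproof}
We claim that every $\bR\in\CNo$ with $R_1>0$ is admissible. The outer bound
and Definition~\ref{def:seln} give a pmf $P_{UX}$ with $P_X\in\mathcal P$,
$R_1\le I(U;Y_1)$, and $R_1+R_2\le I(U;Y_1)+I(X;Y_2|U)$. As $R_1>0$, we have
$I(U;Y_1)<I(U;Y_2)$, and hence $R_1+R_2<I(X;Y_2)$. So
$\bU=(U,\textnormal{const.},X)$ satisfies Definition~\ref{def:adm}. Part~1) now
follows from Corollary~\ref{cor:int}.

For Part~2), pick $\bR^\E\in\CEnh\setminus\CNo$. Since $\CNo$ is closed, we may
move $\bR^\E$ slightly towards $(C_1,0)$ and assume $R_1^\E>0$. Let
$\lambda\in[0,1)$ be maximal with $\lambda\bR^\E\in\CNo$. If $\lambda>0$, this
pair is admissible by the claim. If $\lambda=0$, it is admissible because
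$(C_1,0)$ is, and lowering a rate preserves admissibility. For small
$\gamma>0$, Theorem~\ref{thm:main} now puts
$(\lambda+\gamma(1-\lambda))\bR^\E$ in $\CFb\setminus\CNo$.
\end{IEEEproof}

\begin{Remark}
The condition $C_1>0$ is not written in \cite[Corollary~4]{ww}, but it cannot
be dropped. Let $X$ be binary, let $Y_1$ be a uniform bit independent of $X$,
and let $Y_2=X\oplus Y_1$. Definition~\ref{def:seln} holds trivially and
$(0,1)\in\CEnh$. Yet under any feedback scheme each receiver's output sequence
is independent of the messages, so $\CFb=\CNo=\{(0,0)\}$.
Theorem~\ref{thm:main} needs no such condition.
\end{Remark}

\section{Coding Scheme (Proof of Theorem~\ref{thm:main})}\label{sec:scheme}

\textit{1) Choice of parameters}:
Let $(\bU^\M,X^\M)$ be as in Definition~\ref{def:adm} for $\bR^\M$, and let
$\mu^\M$ be its vector $\mu(\bU^\M;Y_1;Y_2)$. Since the second and fourth
constraints are slack, there is a $\sigma>0$ with
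\begin{equation}\label{eq:slack}
\rho(\bR^\M)\le\mu^\M-(0,\sigma,0,\sigma).
\end{equation}
Moreover $I(U_0^\M;Y_2)>0$, so by Lemma~\ref{lem:swap} the swap channel of
$(U_0^\M,Y_2)$ has capacity $\Csw>0$.

Let $(U^\E,X^\E)$ satisfy \eqref{eq:enh} for $\bR^\E$. Put
$\bU^\E:=(U^\E,\textnormal{const.},X^\E)$ and, with input $X^\E$, put
$\mu^\E:=\mu(\bU^\E;Y_1;(Y_1,Y_2))$. Then
\begin{equation}\label{eq:E}
\rho(\bR^\E)\le\mu^\E.
\end{equation}
Here the first three components follow from \eqref{eq:enh}, and
$\mu_4^\E\ge\mu_3^\E$ by \eqref{eq:gap}.

Put $L:=\log|\mathcal Y_1|$. We prove the theorem for all $\gamma\in(0,1)$ with
\begin{equation}\label{eq:gamma}
\gamma L<\min\big\{\RF,\;(1-\gamma)\sigma,\;(1-\gamma)\Csw/2\big\}.
\end{equation}
These $\gamma$ form an interval $(0,\gamma_0)$ with $\gamma_0>0$. By
\eqref{eq:slack}--\eqref{eq:gamma},
\begin{equation}\label{eq:target}
\rho(\bR_\gamma)\le(1-\gamma)\mu^\M+\gamma\mu^\E-(0,\gamma L,0,\gamma L).
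\end{equation}
Since $\CFb$ is closed, we may assume that $\gamma$ is rational. Let $n$ tend
to infinity through values for which $m:=\gamma n$ and $\ell:=(1-\gamma)n/2$
are integers. A \emph{frame} consists of $n=m+2\ell$ channel uses: $m$ single
uses followed by $\ell$ pairs.

\textit{2) Swap patterns}:
By \eqref{eq:gamma}, $mL/\ell=2\gamma L/(1-\gamma)<\Csw$. So there is a code
for the swap channel with codewords $b(s)\in\{0,1\}^\ell$, one for each
$s\in\mathcal Y_1^m$, and with maximal error probability $\varepsilon_n\to0$.
Let $\pi_s$ act on sequences of length $n$ by exchanging the entries $m+2j-1$
and $m+2j$ for every $j$ with $b_j(s)=1$. It fixes the first $m$ entries and is
its own inverse.

\textit{3) Operation within a frame}:
The transmitter is handed a word $x^n\in\mathcal X^n$ and sends its first $m$
symbols. Receiver~1 feeds back its $m$ outputs, which we call $S$. The
transmitter then sends the remaining symbols of $\pi_S(x^n)$.

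Let $Y_1^n$ and $Y_2^n$ be the two received sequences \emph{after $\pi_S$ has
been applied to them}, so that their $t$-th entries are the outputs caused by
$x_t$. Given the first $m$ output pairs, $\pi_S$ is fixed, and the pairs
$(Y_{1,t},Y_{2,t})$, $t>m$, are independent with laws
$P_{Y_1Y_2|X}(\cdot,\cdot|x_t)$. Therefore
\begin{equation}\label{eq:product}
(Y_1^n,Y_2^n)\sim\prod_{t=1}^nP_{Y_1Y_2|X}(\cdot,\cdot|x_t),\qquad S=Y_1^m.
\end{equation}
Receiver~1 knows $S$ and computes $Y_1^n$. Receiver~2 observes
$Z^n:=\pi_S(Y_2^n)$.

Repeating this rule in successive frames creates a DMBC without feedback, with
input $x^n$ and outputs $Y_1^n$ and $Z^n$. We call it the \emph{frame channel}.
Each frame uses $mL\le n\RF$ feedback bits, so any code for the frame channel
is a feedback code for the original channel that obeys \eqref{eq:fb}. (Fewer
than $n$ uses are left idle if $n$ does not divide $N$.) Thus
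\begin{equation}\label{eq:reduce}
\bR\in\CFb\quad\text{whenever $n\bR$ lies in Marton's region of the frame
channel.}
\end{equation}

\textit{4) Analysis}:
We evaluate Marton's bound for the frame channel. Let $(\bU_t,X_t)$,
$t=1,\ldots,n$, be independent, distributed as $(\bU^\E,X^\E)$ for $t\le m$ and
as $(\bU^\M,X^\M)$ for $t>m$. We use the input $X^n$ and the auxiliaries
$\bU^n=(U_0^n,U_1^n,U_2^n)$.

Suppose first that Receiver~2 were also given $S$. The pairs $(S,Z^n)$ and
$(Y_1^m,Y_2^n)$ determine each other. So \eqref{eq:product} and the additivity
of $\mu$ give
\begin{equation}\label{eq:genie}
\mu\big(\bU^n;Y_1^n;(S,Z^n)\big)=2\ell\,\mu^\M+m\,\mu^\E.
\end{equation}
Now take $S$ away from Receiver~2. By \eqref{eq:mu} and the chain rule:
\begin{itemize}
\item the first component does not change;
\item the second and the fourth drop by $I(U_0^n,U_2^n;S|Z^n)\le H(S)\le mL$;
\item the third drops by $I(U_2^n;S|U_0^n,Z^n)\le H(S|U_0^n,Z^n)$.
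\end{itemize}

It remains to bound the last entropy. By \eqref{eq:product}, the pairs
$(U_{0,t},Y_{2,t})$, $t>m$, are independent copies of $(U_0^\M,Y_2)$, and they
are independent of $S$. Hence, given $S=s$, the $\ell$ quadruples
\[
(U_{0,t},U_{0,t+1},Z_t,Z_{t+1}),\qquad t=m+1,\,m+3,\,\ldots,\,n-1,
\]
are distributed as the outputs of the swap channel for the codeword $b(s)$. The
decoder of the code in Step~2) therefore recovers $S$ from $(U_0^n,Z^n)$ with
error probability at most $\varepsilon_n$. By Fano's inequality,
$H(S|U_0^n,Z^n)\le1+\varepsilon_nmL$.

Subtracting these losses from \eqref{eq:genie}, dividing by $n$, and using
\eqref{eq:target}, we obtain
\[
\frac1n\,\mu(\bU^n;Y_1^n;Z^n)\ge\rho(\bR_\gamma)
-\Big(0,\,0,\,\frac1n+\varepsilon_nL,\,0\Big).
\]
If $\bR_\gamma=(0,0)$ there is nothing to prove. Otherwise, for each
$\lambda\in(0,1)$ the right-hand side is at least $\rho(\lambda\bR_\gamma)$
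once $n$ is large, and so $\lambda\bR_\gamma\in\CFb$ by \eqref{eq:reduce}.
Letting $\lambda\to1$ gives $\bR_\gamma\in\CFb$. \hfill$\blacksquare$

\section{Relation to Previous Works}\label{sec:related}

\subsection{The proofs of Wu and Wigger}
The principle of piggybacking Receiver~1's outputs is due to Wu and Wigger. So
are the mixture of the two sets of auxiliaries and the use of the two slack
constraints in Step~1); see \cite[Appendix~D]{ww}. What we replace is the
coding theorem that makes the mixture achievable. In \cite{ww} this is
Theorem~3, whose proof refers to the error analyses of two further block-Markov
schemes \cite[Appendices~A and~B]{ww}. The earlier paper \cite{ww13} proves the
gain for strictly less-noisy channels only. It too uses block-Markov and
Wyner--Ziv coding, together with a queue that carries compression bits between
phases. Steps~2)--4) take the place of these constructions.

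The theorem does not specify how small $\gamma$ must be, and we have not
optimized this. The interval \eqref{eq:gamma} can be shorter than the one
implicit in \cite[Appendix~D]{ww}.

\subsection{Receiver message side information}
For semideterministic channels, Bracher and Wigger \cite{bw} made explicit that
feedback can create a message that one receiver knows and the other wants. This
is the setting of \cite{ks}. In the same spirit, the achievability in
Theorem~\ref{thm:main} can be obtained by running a code for the enhanced
channel and then delivering Receiver~1's outputs with the scheme of Asadi, Ong,
and Johnson \cite[Theorem~1]{aoj}. This is the shortest route through earlier
work that we know. It leaves the piggybacking inside an extension of Marton's
theorem, which is proved by adding an index to the cloud center and redoing the
error analysis and the Fourier--Motzkin elimination. Our proof needs no such
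extension: it derives the piggybacking from Marton's original statement, by
Lemma~\ref{lem:swap} and Fano's inequality.

\subsection{Inner feedback rules and signaling by order}
Treating a finite feedback strategy as one input letter of a new channel goes
back to Shannon \cite{shannon}. Kramer \cite{kramer} used such code trees on
broadcast channels, and Ravi, Pillai, Prabhakaran, and Wigger \cite{ravi} use a
two-letter linear rule on the Gaussian channel. Conveying information by the
order of symbols is also known, from permutation modulation \cite{slepian} and
protocol coding \cite{pu}. The contribution here is to let the feedback select
the order, and to observe that this costs, asymptotically, only in those two of
Marton's constraints that the hypothesis leaves slack.

\appendix[Membership in $\Rhb$]

In our notation, the region $\Rhb$ of \cite[Theorem~3]{ww} is defined as
follows. Take a pmf $P_QP_{\bU|Q}P_{\tilde Y_1|Y_1U_0Q}$, let $X$ be a function
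of $(\bU,Q)$, and put
\[
\kappa_1=I(\tilde Y_1;U_1,Y_1|U_0,U_2,Y_2,Q),\quad
\kappa_2=I(\tilde Y_1;\bU,Y_1|Y_2,Q),\quad
\kappa_3=I(\tilde Y_1;Y_1|U_0,Y_2,Q).
\]
A pair $\bR$ belongs to $\Rhb$ if, for some such choice, $\kappa_1\le\RF$ and
\begin{equation}\label{eq:hb}
\rho(\bR)\le\mu\big(\bU;Y_1;(\tilde Y_1,Y_2)\,\big|\,Q\big)
-\big(0,\;\kappa_2,\;\max\{\kappa_3-\RF,0\},\;\kappa_2\big),
\end{equation}
where every term of $\mu$ is conditioned on $Q$.

Let $\gamma$ satisfy \eqref{eq:gamma}. As in \cite[Appendix~D]{ww}, let $Q$
select $(\bU^\E,X^\E)$ and $\tilde Y_1=Y_1$ with probability $\gamma$, and
$(\bU^\M,X^\M)$ and a constant $\tilde Y_1$ otherwise. The vector $\mu$ in
\eqref{eq:hb} then equals $(1-\gamma)\mu^\M+\gamma\mu^\E$. If $X^\M$ is not a
function of $\bU^\M$, write it as a function of $\bU^\M$ and of a finite random
variable independent of $(Q,\bU)$, and append that variable to $Q$. This leaves
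$I(U_1;U_2|U_0,Q)$ unchanged and lowers none of the other mutual informations
in $\mu$. Each $\kappa_i$ is at most $H(\tilde Y_1|Q)\le\gamma L<\RF$. Hence
\eqref{eq:target} implies \eqref{eq:hb} for $\bR_\gamma$, and
$\bR_\gamma\in\Rhb$. \hfill$\blacksquare$

\end{document}
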